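# Limits of Uniform Geometric Filter Stability: A Sharp Threshold and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subject of this paper is uniform geometric filter stability, the hypothesis behind the time-uniform error bounds for optimal transport particle filters. It has a pathwise reading and a mean-square reading, and both are treated. On the positive side, for transition kernels that are Lipschitz in total variation, one number $r$ attached to the kernel gives an exact threshold. Pathwise stability holds for every sensor with likelihood ratios at most $K$ if and only if $Kr<1$. Mean-square stability holds, with common constants, for all additive Gaussian sensors whose range is at most $\Delta$ noise standard deviations if and only if $e^{\Delta^2}r<1$. On the negative side, stability for a given sensor is undecidable, already for finite-state chains that satisfy a minorization condition. This is proved in mean square for a noiseless sensor with 14 values, and pathwise for a scalar sensor in Gaussian noise. Among stable finite-state models, the factor by which arbitrary one-step errors can be amplified has no computable bound.

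## I. Introduction

An approximate filter makes a fresh error at every step. Its total error stays small over long horizons when the exact filter forgets old errors, and this principle underlies the time-uniform analysis of particle filters [2], [3]. Al-Jarrah, Hosseini and Taghvaei [1] brought it to optimal transport particle filters (OTPF). They assume that, for all priors $\mu,\nu$,

$$d(\mathcal T_{t,0}\mu,\mathcal T_{t,0}\nu)\le C(1-\lambda)^t\,d(\mu,\nu), \tag{1}$$

where $\mathcal T_{t,0}$ is the exact filter and $d$ is a bounded-Lipschitz metric. Their error bounds equal $C/\lambda$ times a one-step error. Later analyses of transport filters also rest on filter stability [4], [5].

It is stated in [1, Remark 1] that (1) follows from the minorization condition

$$a(\cdot|x)\ge\epsilon\rho\quad\text{for all }x, \tag{2}$$

where $a$ is the transition kernel and $\rho$ is a probability measure. The same remark names the complete characterization of (1) as an open problem.

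The aim here is to determine how far this analysis can be extended. There are three findings:

1. Hypothesis (1) cannot be weakened if the error bound is to hold for all priors and arbitrary one-step errors.
2. For kernels that are Lipschitz in total variation, there is an exact sensor strength below which (1) is guaranteed. In particular, (2) alone does not imply (1).
3. No algorithm decides (1) for a given finite-state model, even under (2). The characterization sought in [1] therefore cannot be an effective one.

Two sufficient conditions for pathwise stability with bounded likelihood ratios are classical [3], [6]. One is two-sided mixing of a power of $a$. The other is that the likelihood ratio times the Dobrushin coefficient of $a$ is less than one. Our threshold contains both and is also necessary. For a single time-independent likelihood, necessary and sufficient conditions are known from the theory of quasi-stationary distributions [7]. One-sided conditions give exponential forgetting in weaker senses than (1) [8], [9]. Asymptotic stability of finite-state signals in white noise is characterized by a linear-algebraic detectability condition [10].

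The closest undecidability results concern boundedness of matrix products [11], thresholds for the total variation distance between hidden Markov models [12], and boundedness of ratios of weighted automata [13]. These problems ask whether a bound holds, while (1) asks for exponential decay. Our reductions borrow the comparison of counters through products of weights [14], Turakainen's device for making matrices nonnegative [15], and the affine coding of Turing machines used in [16]. The main new step uses an elementary alternating series to make an average over observations perform an exact zero test.

Section II sets up the problem and relates stability to error bounds. Section III establishes the threshold, Section IV proves undecidability, and Section V gives examples, including the test problem of [1].

## II. Problem Formulation

### A. Filtering problem

The state lies in a Borel set $S\subset\mathbb R^n$, and

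$$X_0\sim\pi_0,\qquad X_t\sim a(\cdot|X_{t-1}),\qquad Y_t\sim h(\cdot|X_t).$$

We call $h$ the *sensor* and a sequence of observations a *record*. The $m$-step kernel is $a^m$. The likelihood $h(y|x)$ is bounded in $x$, and $\int h(y|x')\,a(dx'|x)>0$ for all $x,y$. The operators

$$\mathcal A\mu=\int a(\cdot|x)\,\mu(dx),\qquad \mathcal T_t\mu\propto h(Y_t|\cdot)\,\mathcal A\mu,\qquad \mathcal T_{t,0}=\mathcal T_t\circ\dots\circ\mathcal T_1$$

are then defined for every prior and every record.

Finite state spaces are regarded as subsets of $\mathbb Z$. To give the state a density, as in [1], one can add an independent uniform variable on $[0,1/4]$ that the kernel and sensor ignore. This affects only the constant $C$.

### B. Filter stability

Let $\mathcal G$ be the set of 1-Lipschitz functions bounded by one. As in [1], for possibly random measures put

$$d(\mu,\nu)=\sup_{g\in\mathcal G}\big(\mathbb E|\mu(g)-\nu(g)|^2\big)^{1/2}.$$

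We write $\|\cdot\|$ for the total variation norm, so $\|\mu-\nu\|\le2$.

**Definition 1.** The filter is *stable* if there are $C\ge1$ and $\lambda\in(0,1)$ such that (1) holds for all $t$ and all deterministic $\mu,\nu$. For *pathwise* stability the record is held fixed, and (1) must hold for every record. For *mean-square* stability the record is generated by the model, and (1) must hold for every $\pi_0$.

**Remark 1.** The definition in [1] starts the filter at any time $s$ from possibly random priors. For finite $S$,

$$d(\mu,\nu)\le(\mathbb E\|\mu-\nu\|^2)^{1/2}\le|S|\,d(\mu,\nu),$$

and that definition reduces to one of ours.

- If the priors depend only on $Y_1,\dots,Y_s$ and on independent randomness, conditioning shows that it is mean-square stability, provided $\pi_0$ has full support.
- If the priors may depend on the whole record, letting them differ only on a given event shows that it is the pathwise inequality for almost every record. In Proposition 4 this extends to all records by continuity.

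### C. Stability and error bounds

In either reading, call $\Gamma>1$ an *error constant* if the following holds for every prior $\mu$, every $t$ and every $\delta>0$. Whenever $\nu_k$ is a function of $Y_1,\dots,Y_k$ and

$$d(\nu_0,\mu)\le\delta,\qquad d(\nu_k,\mathcal T_k\nu_{k-1})\le\delta\quad(1\le k\le t),$$

one has $d(\nu_t,\mathcal T_{t,0}\mu)\le\Gamma\delta$.

The telescoping argument of [1] gives the error constant $C/\lambda$ under pathwise stability. It gives $|S|C/\lambda$ under mean-square stability with finite $S$. The converse below adapts a classical argument for linear systems [17].

**Proposition 1.** *In either reading, if $\Gamma$ is an error constant, then the filter is stable with $C=\Gamma$ and $\lambda=1/\Gamma$.*

*Proof.* Put $\Phi_k(u)=\mathcal T_{k,0}((1-u)\mu+u\nu)$. By Bayes' rule, $\Phi_k(u)=(1-w)\Phi_k(0)+w\Phi_k(1)$, where the weight satisfies $w'=w(1-w)/(u(1-u))$. The derivatives of $w$ are bounded on compact subsets of $(0,1)$, uniformly in the record. Hence, in the norm defining $d$, the curve $\Phi_k$ is continuously differentiable on $(0,1)$. It is continuous on $[0,1]$ by dominated convergence.

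Fix $u\in(0,1)$ and let $v_k$ be the speed of $\Phi_k$ at $u$, so $v_0=d(\mu,\nu)$. If one speed vanishes, all later ones do, so assume $v_0,\dots,v_t>0$. Set

$$s_k=\sum_{i\le k}1/v_i,\qquad \nu_k=\Phi_k(u+\tau s_k).$$

Relative to the prior $\Phi_0(u)$, each one-step error is $\tau+o(\tau)$, and the error at time $k$ is $\tau s_kv_k+o(\tau)$. Thus $s_kv_k\le\Gamma$, which gives $s_{k-1}\le(1-1/\Gamma)s_k$. Therefore

$$v_t\le\Gamma/s_t\le\Gamma(1-1/\Gamma)^tv_0.$$

Integrating over $u$ proves the claim. ∎

## III. The Stability Threshold

Let $r\in[0,1]$ be the infimum of all $\theta>0$ for which there are an integer $m\ge1$ and a number $R\ge1$ with

$$a^m(E|x)\le R\,a^m(E|x')+\theta^m\quad\text{for all }x,x'\text{ and Borel }E. \tag{3}$$

**Proposition 2.** *Assume $\|a(\cdot|x)-a(\cdot|x')\|\le\Lambda|x-x'|$ for some $\Lambda\ge1$. Let $K\ge1$ and $\Delta\ge0$.*

*(a) The filter is pathwise stable for every sensor satisfying $h(y|x)\le Kh(y|x')$ for all $y,x,x'$ if and only if $Kr<1$.*

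*(b) Consider the sensors $Y_t=\bar h(X_t)+\sigma W_t$, with $W_t$ standard Gaussian and $|\bar h(x)-\bar h(x')|\le\Delta\sigma$ for all $x,x'$. The filter is mean-square stable for all of them, with common constants $C,\lambda$, if and only if $e^{\Delta^2}r<1$.*

**Remark 2.** Taking $m=R=1$ shows that $r$ is at most the Dobrushin coefficient of $a$. Two-sided mixing of $a^m$ gives $r=0$. Lemma 1 below relates $r$ to the probability of reaching sets of tiny stationary mass. Similar quantities occur in formulas for the essential spectral radius [18].

*Proof.* The assumption on $a$ gives, for deterministic priors,

$$\|\mathcal A\mu-\mathcal A\nu\|\le\Lambda\,d(\mu,\nu). \tag{4}$$

We start with sufficiency. In case (a), let $p=\infty$ and $\kappa=K$. In case (b), let $\kappa=e^{(p-1)\Delta^2/2}$, with $p>3$ chosen so that $\kappa r<1$. In both cases $h(\cdot|x)/h(\cdot|x')$ has norm at most $\kappa$ in $L^p(h(\cdot|x'))$.

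Fix $\theta,m,R$ satisfying (3) with $\kappa\theta<1$. Integrating (3) shows that, for any laws $\xi,\xi'$, there is a decomposition into nonnegative measures

$$\mathcal A^m\xi=\alpha+\alpha',\qquad \alpha\le R\,\mathcal A^m\xi',\qquad \|\alpha'\|\le\theta^m. \tag{5}$$

In particular, $\mathcal A^m\xi$ and $\mathcal A^m\xi'$ have common mass at least $c_0=(1-\theta^m)/R$.

When $X_1\sim\xi$, let $\mathbb P_\xi$ be the law of $(Y_1,\dots,Y_t)$, let $L_\xi$ be its density, and let $\mathcal P_t\xi$ be the posterior of $X_t$. Thus $\mathcal T_{t,0}=\mathcal P_t\mathcal A$.

*Step 1: likelihood ratios stay bounded.* Let

$$H_t=\sup_{\xi,\xi'}\|L_\xi/L_{\xi'}\|_{L^p(\mathbb P_{\xi'})}.$$

If two densities are mixtures over a common index, this norm of their ratio is at most its supremum over the index. This is immediate for $p=\infty$, and follows from the convexity of $(u,v)\mapsto u^p/v^{p-1}$ otherwise. We may therefore couple two signal paths and condition on them. In particular, $H_t\le\kappa^t$.

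For $t>m$, split the law of $(X_1,\dots,X_{m+1})$ under $\xi$ into two parts with endpoint measures $\alpha$ and $\alpha'$.

- The first part is at most $R$ times a path law whose endpoint has law $\mathcal A^m\xi'$. Couple that path with the path under $\xi'$ so that the endpoints agree. Only the first $m$ observations then enter the ratio, and this part contributes at most $R\kappa^m$.
- Normalize the second part and couple it independently with the path under $\xi'$. This part contributes at most $\theta^m\kappa^mH_{t-m}$.

Hence $H_t\le R\kappa^m+(\kappa\theta)^mH_{t-m}$, and $H=\sup_tH_t$ is finite.

*Step 2: forgetting.* Put $\ell=L_\xi/L_{\xi'}$ and $\delta_t=\|\mathcal P_t\xi-\mathcal P_t\xi'\|$. We claim that

$$\|\ell\,\delta_t\|_{L^q(\mathbb P_{\xi'})}\le C_1\theta_1^t\quad\text{for some }\theta_1<1, \tag{6}$$

uniformly in $\xi,\xi'$ and the sensor. Here $q=3$ in case (b), and the norm is the supremum over records in case (a).

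In case (a) we use the semigroup method of [3]. Given the record, the signal is a Markov chain whose kernels do not depend on its initial law. By Step 1, its $m$-step kernels dominate $a^m/(K^mH)$. Consequently

$$\delta_t\le2\big(1-c_0/(K^mH)\big)^{\lfloor(t-1)/m\rfloor}.$$

Since $\ell\le H$, (6) follows.

In case (b), let $\bar\xi=(\xi+\xi')/2$ and $e_t=\mathbb E_\xi\,\mathrm{KL}(\mathcal P_t\xi\,\|\,\mathcal P_t\bar\xi)$, so $e_1\le\ln2$. Consider the kernel from $X_t$ to $(X_{t+m},Y_{t+1},\dots,Y_{t+m})$. Any two of its rows have common mass at least some $c_1>0$. To see this, couple the endpoints first, and then the Gaussian observation vectors, whose means differ by at most $\sqrt m\,\Delta\sigma$.

A kernel with this property contracts relative entropy by the factor $1-c_1$ [19]. The chain rule for relative entropy then gives $e_{t+m}\le(1-c_1)e_t$. Since $\|\mathcal P_t\xi-\mathcal P_t\bar\xi\|=\delta_t/(1+\ell)$, Pinsker's inequality gives

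$$\mathbb E_{\xi'}\big[\ell\delta_t/(1+\ell)\big]\le\sqrt{2e_t}.$$

For $b\ge1$, splitting according to whether $\ell\le b$ yields

$$\mathbb E_{\xi'}(\ell\delta_t)^3\le8b^3\sqrt{2e_t}+8b^{3-p}H^p.$$

Letting $b$ grow at a small exponential rate proves (6).

*Step 3: the Lipschitz bound.* By (4), $\mathcal A\nu-\mathcal A\mu=c(\xi_+-\xi_-)$ for probability measures $\xi_\pm$ and some $0\le c\le\Lambda d(\mu,\nu)/2$. With $\xi_u=\mathcal A((1-u)\mu+u\nu)$,

$$\frac{d}{du}\mathcal P_t\xi_u=c\sum_\pm\pm\frac{L_{\xi_\pm}}{L_{\xi_u}}\big(\mathcal P_t\xi_\pm-\mathcal P_t\xi_u\big).$$

In case (a), apply (6) and integrate over $u$. In case (b), first change the law of the record. For any function $f$ of the record and any $\pi_0$, Hölder's inequality and Step 1 give $\mathbb Ef^2\le H\|f\|^2_{L^3(\mathbb P_{\xi_u})}$. Now apply (6) and Minkowski's inequality. This proves sufficiency.

*Step 4: necessity.* Suppose the stated inequality fails, so $r>0$. The uninformative sensor belongs to both classes, so we may assume its filter is stable. By (4), the chain is then uniformly ergodic. Let $\pi_*$ be its invariant law.

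Fix $t$ and a small $\eta>0$. Lemma 1 gives $x$ and $E$ with $\pi_*(E)\le\eta^2$ and $a^{t+1}(E|x)\ge r^{t+1}/2$. Define

$$g=a(E|\cdot),\qquad F=\bigcup_{k=1}^t\{z:a^k(E|z)\ge\eta\}.$$

Then $g/\Lambda\in\mathcal G$, $\pi_*(g)\le\eta^2$ and $\pi_*(F)\le t\eta$.

Write $\mathsf E_x$ and $\mathsf E_*$ for expectations over the signal started from $x$ and from $\pi_*$. For each $1\le k\le t$, the event $\{X_k\notin F,\ X_{t+1}\in E\}$ has probability at most $\eta$. Hence

$$\mathsf E_x\big[g(X_t);\ X_1,\dots,X_t\in F\big]\ge r^{t+1}/2-t\eta. \tag{7}$$

Consider a record for which $h(y_k|\cdot)$ equals $h_1(y_k)$ on $F$ and $h_0(y_k)$ elsewhere. Put $G=\prod_kh(y_k|X_k)/h_0(y_k)$. The derivative at $u=0$ of $\mathcal T_{t,0}((1-u)\pi_*+u\delta_x)(g)$ is

$$J=\frac{\mathsf E_x[Gg(X_t)]}{\mathsf E_*G}-\frac{\mathsf E_xG\;\mathsf E_*[Gg(X_t)]}{(\mathsf E_*G)^2}.$$

Keep the ratios $h_1(y_k)/h_0(y_k)$ fixed and let $\eta\to0$. Then $G$ stays bounded, $\mathsf E_*G\to1$ and $\mathsf E_*[Gg(X_t)]\to0$. By (7),

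$$\liminf_{\eta\to0}J\ge\frac{r^{t+1}}2\prod_{k=1}^t\frac{h_1(y_k)}{h_0(y_k)}. \tag{8}$$

Pathwise stability bounds $|J|$ by $2\Lambda C(1-\lambda)^t$. By Fatou's lemma, mean-square stability gives the same bound for $(\mathbb EJ^2)^{1/2}$.

In case (a), take all ratios equal to $K$. For each $t$, choose $\eta$ so that $J\ge r(Kr)^t/4\ge r/4$, and call the resulting set $F_t$. Define one sensor with values in $\{0,1,2,\dots\}$ by

$$h(t|z)=2^{-t}K^{\mathbf 1_{F_t}(z)}/(K+1),\qquad t\ge1.$$

The remaining probability $h(0|z)$ lies between $1/(K+1)$ and $K/(K+1)$, so this sensor is admissible. The records $(t,\dots,t)$ of length $t$ contradict stability.

In case (b), take $\bar h=\Delta\sigma\mathbf 1_F$ and $\pi_0=\delta_x$. By (7), the record has density at least $(r^{t+1}/2-t\eta)\prod_kh_1(y_k)$. Since $\int h_1^3/h_0^2=e^{3\Delta^2}$, (8) and Fatou's lemma give

$$\liminf_{\eta\to0}\mathbb EJ^2\ge(r/2)^3\big(e^{\Delta^2}r\big)^{3t}\ge(r/2)^3.$$

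This rules out common constants. ∎

**Lemma 1.** *Assume the chain is uniformly ergodic with invariant law $\pi_*$, and $r>0$. For every $m\ge1$ and $\eta_0>0$, there are $x$ and $E$ with $\pi_*(E)\le\eta_0$ and $a^m(E|x)\ge r^m/2$.*

*Proof.* Otherwise $P=a^m$ satisfies $P(E|x)\le\pi_*(E)/\eta_0+r^m/2$ for all $x,E$. For $0<\eta<1$, let $c_l(\eta)$ be the supremum of $P^l(E|x)$ over all $x,x',E$ with $P^l(E|x')\le\eta$. Let $c_l=\lim_{\eta\downarrow0}c_l(\eta)$.

Taking $R=1/\eta$ in (3) shows that $c_l\ge r^{lm}$. Uniform ergodicity shows that $c_l\to0$.

Suppose $P^{l+1}(E|x')\le\eta^2$, and put $F=\{z:P(E|z)\ge\eta\}$. Then $P^l(F|x')\le\eta$, and $\pi_*(E)\le c_{l+1}(\eta^2)$ by invariance. Therefore

$$P^{l+1}(E|x)\le\eta+c_l(\eta)\big(c_{l+1}(\eta^2)/\eta_0+r^m/2\big).$$

Taking the supremum and letting $\eta\to0$ gives $c_{l+1}\le c_l(c_{l+1}/\eta_0+r^m/2)$. Thus $c_{l+1}\le\frac34r^mc_l$ for all large $l$, contradicting $c_l\ge r^{lm}$. ∎

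## IV. Undecidability Analysis

We now turn from classes of sensors to a single given model. For matrices $M_y$ indexed by letters, $M_w$ denotes the product along the word $w$. The all-ones vector is $\mathbf 1$.

### A. The mean-square analysis

**Proposition 3.** *No algorithm decides mean-square stability, even for models in which:*

1. *$S$ is finite and $a$ is rational;*
2. *(2) holds with $\epsilon=0.99$, and all entries of $a^2$ are positive;*
3. *$Y_t$ is a function of $X_t$ with 14 values.*

*The same is true if $\pi_0$ is fixed to be the stationary law.*

**Remark 3.** If all entries of $a$ itself are positive, the filter is stable for every sensor [2], [3]. Undecidability thus begins as soon as mixing takes two steps.

*Proof.* It is undecidable whether a two-counter machine, started with both counters at zero, halts [20]. We construct a model that is stable exactly when the machine halts.

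*Step 1: computations as words.* Let $\Sigma$ consist of the 12 letters $\mathsf{inc}_i,\mathsf{dec}_i,\mathsf{zero}_i,\mathsf{pad}_i$, for $i=1,2,3$. An occurrence of $\mathsf{zero}_i$ in a word is a *test*. Attach two numbers to it, counted since the previous $\mathsf{zero}_i$ or the start of the word:

- $j$, the number of letters $\mathsf{pad}_i$;
- $k$, the number of letters $\mathsf{inc}_i$ minus the number of letters $\mathsf{dec}_i$.

A word is *valid* if $k=0$ at every test.

Form a regular language $\mathcal R$ from the paths of the control graph that lead from start to halt. Write an increment as $\mathsf{inc}_i$ and a zero branch as $\mathsf{zero}_i$. Write the branch "nonzero, so decrement" as any word in

$$(\mathsf{dec}_i\,\mathsf{inc}_3)^*\ \mathsf{dec}_i\,\mathsf{zero}_i\ (\mathsf{inc}_i\,\mathsf{dec}_3)^*\ \mathsf{zero}_3.$$

This can be completed validly exactly when counter $i$ is positive. It then lowers that counter by one and returns counter 3 to zero. Finally, append $\mathsf{dec}_1^*\,\mathsf{zero}_1\,\mathsf{dec}_2^*\,\mathsf{zero}_2$.

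The machine halts if and only if $\mathcal R$ contains a valid word. Let $\mathcal R'$ be the regular language obtained by inserting any number of letters $\mathsf{pad}_i$ immediately before each $\mathsf{zero}_i$.

*Step 2: a sum that detects halting.* To a function $f(j,k)=\sum_{l=1}^n\gamma_l\tau_l^j\xi_l^k$, associate the matrices

$$\mathsf{pad}_i\mapsto\operatorname{diag}(\tau),\quad \mathsf{inc}_i\mapsto\operatorname{diag}(\xi),\quad \mathsf{dec}_i\mapsto\operatorname{diag}(\xi)^{-1},\quad \mathsf{zero}_i\mapsto\gamma\mathbf 1^\top,$$

acting on the $i$-th factor of $(\mathbb R^n)^{\otimes3}$. For $w\in\mathcal R'$, the entries of the product along $w$ sum to $n^3\prod_{\rm tests}f(j,k)$.

First apply this to

$$D(j,k)=6^j+6^{-j}+6^k+6^{-k}.$$

We obtain nonnegative $64\times64$ matrices $D_y$. Their diagonal entries are at least $1/6$, and their row sums lie in $[1/6,6]$. Put $D[w]=\mathbf 1^\top D_w\mathbf 1$.

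Next apply it to the function $N(j,k)$ of Lemma 2 below, with parameter $b$. Take Kronecker products with the transition matrices of a deterministic automaton for $\mathcal R'$. Multiply the matrices of all letters other than the $\mathsf{pad}_i$ by a rational $\eta>0$. This gives matrices $N_y$ of some size $n_0$, and 0–1 vectors $v,v'$, such that

$$N[w]:=v^\top N_wv'=\begin{cases}n^3\eta^{|\bar w|}\prod_{\rm tests}N(j,k),&w\in\mathcal R',\\0,&\text{otherwise.}\end{cases}$$

Here $\bar w\in\mathcal R$ is $w$ without its padding.

Set $\theta=6^{-14}$. The entries of the padding matrices are at most $6^{-b}$ in absolute value, while $n_0$ grows polynomially in $b$. Choose $b$ large, and then $\eta$ small, so that all entries of all $N_y$ are at most $\theta/(12n_0)$ in absolute value.

The series $\Theta=\sum_{w\in\Sigma^*}N[w]/D[w]$ then converges absolutely. Summing over the padding first, Lemma 2 gives

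$$\Theta=\frac{n^3}{64}\sum_{\bar w\in\mathcal R\text{ valid}}\eta^{|\bar w|}c_*^{\#\text{tests}}.$$

Hence $\Theta>0$ if the machine halts, and $\Theta=0$ otherwise.

*Step 3: removing the signs.* Let $e=(1,-1)^\top$ and $\hat N_y=N_y\otimes ee^\top/2$. Let $\Pi$ be the $2n_0\times2n_0$ matrix with all entries $1/(2n_0)$. Define

$$U_y=\theta D_y\otimes\Pi+I\otimes\hat N_y.$$

These matrices are nonnegative, have positive diagonals, and have row sums in $[\theta/6,6\theta]$. The vectors

$$p=\mathbf 1\otimes(\mathbf 1+\tfrac12v\otimes e),\qquad p'=\frac{1-12\theta}{2n_0}\,\mathbf 1\otimes(\mathbf 1-\tfrac12v'\otimes e)$$

are positive. Since $\Pi\hat N_y=\hat N_y\Pi=0$,

$$U[w]:=p^\top U_wp'=(1-12\theta)\Big(\theta^{|w|}D[w]-\frac{16}{n_0}N[w]\Big).$$

Consequently

$$Z:=\sum_{w\in\Sigma^*}\frac{U[w]}{D[w]}=1-\frac{16(1-12\theta)}{n_0}\,\Theta. \tag{9}$$

So $Z<1$ if the machine halts, and $Z=1$ otherwise.

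*Step 4: the model.* Add a separator letter $\#$, with $D_\#=\mathbf 1\mathbf 1^\top$ and $U_\#=p'p^\top$. For $y\in\Sigma\cup\{\#\}$, put

$$A_y=\zeta^2\,U_y\otimes D_y,\qquad B_y=\zeta^3\,U_y\otimes D_y\otimes D_y,\qquad M_y=A_y\oplus B_y.$$

Choose a rational $\zeta>0$ so small that every row sum of $B_y$ is below every row sum of $A_y$, and $\sum_yM_y$ has row sums at most $0.01$. Add a reset letter $\dagger$ with

$$M_\dagger=\Big(\mathbf 1-\sum_{y\ne\dagger}M_y\mathbf 1\Big)\rho^\top,$$

where $\rho$ is the uniform probability vector.

The hidden state is a pair $(x,y)$, where $x$ is a matrix index. It moves to $(x',y')$ with probability $M_{y'}(x,x')$, and its second component is observed. Every state $(x',\dagger)$ is reached in one step with probability at least $0.99\rho_{x'}$, and every $M_y$ has a positive diagonal. Properties 1–3 follow.

On the first component, the filter is $\mu\mapsto\mu M_w/(\mu M_w\mathbf 1)$. For $w\in\Sigma^*$, we have $A_\#A_wA_\#=A[w]A_\#$ and $B_\#B_wB_\#=B[w]B_\#$, where

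$$A[w]=\zeta^{2|w|+2}U[w]D[w],\qquad B[w]=\zeta^{3|w|+3}U[w]D[w]^2.$$

The exponents were chosen so that

$$A[w]^3/B[w]^2=U[w]/D[w]. \tag{10}$$

*Step 5: $Z<1$ implies stability.* If the record contains $\dagger$, all priors give the same posterior. Any other record $w$ has probability at most $\max A_w\mathbf 1$. On such a record, the filter has Lipschitz constant at most $2\max A_w\mathbf 1/\min B_w\mathbf 1$ in total variation. Therefore, for every $\pi_0$,

$$\mathbb E\|\mathcal T_{t,0}\mu-\mathcal T_{t,0}\nu\|^2\le4F_t\|\mu-\nu\|^2,\qquad F_t=\sum_{|w|=t,\ \dagger\notin w}\frac{(\max A_w\mathbf 1)^3}{(\min B_w\mathbf 1)^2}.$$

Write $w=w_0\#w_1\#\cdots\#w_l$ with $w_i\in\Sigma^*$. By (10), each interior word contributes the factor $U[w_i]/D[w_i]$. By the row-sum bounds, each letter of $w_0$ and $w_l$ contributes at most $6^{12}\theta=1/36$, which sums to $1/3$ over $\Sigma$. Thus, for $0<s<3$ and some constant $C_2$,

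$$\sum_tF_ts^t\le\frac1{1-s/3}+\frac{C_2s}{(1-s/3)^2}\sum_{i\ge0}Z(s)^i,\qquad Z(s)=\sum_{w\in\Sigma^*}s^{|w|+1}\frac{U[w]}{D[w]}.$$

Since $U[w]/D[w]=O((36\theta)^{|w|})$, the function $Z(s)$ is continuous on this range. If $Z(1)<1$, the right side is finite for some $s>1$. Hence $F_t$ decays geometrically.

*Step 6: $Z=1$ implies instability.* Take an index $x$ in the $A$-block and an index $x'$ in the $B$-block. Let $\pi_0$ be the stationary law, which has full support. Compare the priors $\delta_{x'}$ and $(1-u)\delta_{x'}+u\delta_x$, using the indicator of the $A$-block as the test function. As $u\to0$, Fatou's lemma shows that (1) would imply

$$\pi_0(x)\sum_{|w|=t,\ \dagger\notin w}\frac{(A_w\mathbf 1)_x^3}{(B_w\mathbf 1)_{x'}^2}\le4C^2(1-\lambda)^{2t}.$$

The right side is summable over $t$. By (9) and (10), the records $\#w_1\#\cdots w_l\#$ alone contribute a positive multiple of $\sum_lZ^l=\infty$ to the sum of the left sides. ∎

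**Lemma 2.** *There is a constant $c_*>0$ with the following property. For every even $b\ge2$, one can compute $N(j,k)=\sum_l\gamma_l\tau_l^j\xi_l^k$, with $O(b^2)$ terms and rational parameters, such that $|\tau_l|\le6^{-b}$, $\xi_l>0$, and*

$$\sum_{j\ge0}\frac{N(j,k)}{D(j,k)}=c_*\mathbf 1_{\{k=0\}}\qquad\text{for all }k\in\mathbb Z.$$

*Here $0^0=1$.*

*Proof.* We first show that

$$\sum_{j\in\mathbb Z}\frac{(-1)^j}{6^j+6^{-j}+6^k+6^{-k}}=c_*\mathbf 1_{\{k=0\}}. \tag{11}$$

With $s_j=1/(1+6^j)$, we have $(6^k-6^{-k})/D(j,k)=s_{j-k}-s_{j+k}$. The sums of the right side over even $j$ and over odd $j$ both telescope to $k$. This proves (11) for $k\ne0$. For $k=0$ the terms decrease in $|j|$, so the sum is at least $1/4-12/49>0$.

It remains to speed up the convergence. Put $\omega_j=2(-1)^j-0^j$, so that the left side of (11) is $\sum_{j\ge0}\omega_j/D(j,k)$. Let $u=6^{-j}$, $X=6^k+6^{-k}$ and $z=u(X+u)$. Then $D=(1+z)/u$, and

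$$\frac1D=u\sum_{i=0}^{b-1}(-z)^i+\frac{z^b}D.$$

Summing the first term against $\omega_j$ involves only convergent geometric series. The result is a rational polynomial $Q(X)$ of degree less than $b$. Since $D(0,k)=2+X$, the function

$$N(j,k)=\omega_jz^b+0^j(2+X)Q(X)$$

has the required sum. Expanding $z^b=u^b(X+u)^b$ gives the required form. ∎

### B. The pathwise analysis

**Proposition 4.** *No algorithm decides pathwise stability, even for models in which:*

1. *$S$ is finite, and $a$ is rational and satisfies (2) for some $\epsilon>0$;*
2. *$Y_t=\bar h(X_t)+\sigma W_t$ is scalar, with $\bar h$ integer-valued, $W_t$ standard Gaussian and $\sigma^2=1/\ln4$.*

*Proof.* A Turing machine is *immortal* if it runs forever from some configuration, with arbitrary control state and arbitrary infinite tape. Hooper [21] proved that immortality is undecidable. We construct a model that is stable exactly when the machine is not immortal.

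*Step 1: runs as zeros of a polynomial.* For tape symbols $c\in\{0,\dots,b-1\}$, put $\phi_c(z)=(2c+1+z)/(2b+1)$. The intervals $\phi_c([0,1])$ are disjoint subsets of $(0,1)$.

Code a half-tape $c_1c_2\cdots$ by $\lim_n\phi_{c_1}\circ\dots\circ\phi_{c_n}(0)$. Conversely, for $z\in[0,1]$, decode $\phi_c(z)$ as $c$ followed by the decoding of $z$. Decode every point outside these intervals as $00\cdots$. Code the pairs (control state, scanned symbol) by distinct rationals in $(0,1)$.

A configuration becomes a point $\mathbf z\in(0,1)^3$ listing this pair, the left half-tape and the right half-tape. A step that writes $c$, moves right and finds $c'$ is described by four affine equations:

$$z_1=s,\qquad z_1'=s',\qquad z_2'=\phi_c(z_2),\qquad z_3=\phi_{c'}(z_3'),$$

where $s,s'$ code the old and new pairs. Left moves are symmetric.

For each of the finitely many kinds of step, sum the squared residuals of its equations. Let $P(\mathbf z,\mathbf z')\ge0$ be the product of these sums. An infinite run gives a sequence in $(0,1)^3$ with $P(\mathbf z^j,\mathbf z^{j+1})=0$ for all $j$. Any such sequence in $[0,1]^3$ decodes to an infinite run.

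If the machine is not immortal, compactness therefore gives $n_1$ and $c>0$ with

$$\sum_{j=1}^{n_1}P(\mathbf z^j,\mathbf z^{j+1})\ge c\quad\text{for all }\mathbf z^j\in[0,1]^3. \tag{12}$$

*Step 2: a matrix polynomial in one variable.* Let $q\ge\max(1,\deg P)$. Let $\beta(z)$ be the vector of Bernstein polynomials $\binom qkz^k(1-z)^{q-k}$, and put $\beta(\mathbf z)=\beta(z_1)\otimes\beta(z_2)\otimes\beta(z_3)$. Write

$$w(\mathbf z,\mathbf z'):=1-\eta P(\mathbf z,\mathbf z')=\beta(\mathbf z)^\top\Omega\,\beta(\mathbf z').$$

For small rational $\eta>0$, all entries of $\Omega$ are at least $1/2$. Then $1/2\le w\le1$ on the cube.

With $\beta=\beta(z)$, define

$$G_1(z)=\beta\beta^\top\otimes I\otimes I,\qquad G_2(z)=I\otimes\beta\beta^\top\otimes I,\qquad G_3(z)=(I\otimes I\otimes\beta\beta^\top)\Omega.$$

The matrix $G(\mathbf z)=G_1(z_1)G_2(z_2)G_3(z_3)$ equals $\beta(\mathbf z)\beta(\mathbf z)^\top\Omega$. Hence

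$$G(\mathbf z^1)\cdots G(\mathbf z^n)=\Big(\prod_{j<n}w(\mathbf z^j,\mathbf z^{j+1})\Big)\beta(\mathbf z^1)\beta(\mathbf z^n)^\top\Omega. \tag{13}$$

Let $A(z)$ have the blocks $G_1(z),G_2(z),G_3(z)$ in positions $(1,2),(2,3),(3,1)$, and zeros elsewhere. Then

$$A(z)=\sum_{k=0}^{2q}A_kz^k(1-z)^{2q-k}$$

with nonnegative rational matrices $A_k$.

Each nonzero block of $A(z_1)\cdots A(z_t)$ is a product (13) with at most four extra factors. These products are therefore uniformly bounded. If the machine is not immortal, they decay geometrically, uniformly in the $z_k$, by (12). Along the code of an infinite run, their entry sums at times $t=3n$ stay bounded away from zero.

*Step 3: the model.* Put

$$m_k=\frac{2^{k^2}}{\sum_l\binom{2q}l2^{l^2}},\qquad \rho_k=\binom{2q}km_k,\qquad 0\le k\le2q.$$

The Gaussian density with mean $k$ is $h(y|k)\propto2^{-(y-k)^2}$. With $p(y)=\sum_k\rho_kh(y|k)$ and $z(y)=4^y/(1+4^y)$,

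$$m_k\,h(y|k)/p(y)=z(y)^k(1-z(y))^{2q-k}. \tag{14}$$

Thus $\bar A=\sum_km_kA_k$ is the mean of $A(z(Y))$ for $Y\sim p$. Since $P$ is a nonzero polynomial, $w$ has mean less than one when its arguments are independent copies of $z(Y)$. Keeping every second factor in (13) shows that $\bar A^t\to0$. So $v=(I-\bar A)^{-1}\mathbf 1$ is rational, $v\ge\mathbf 1$, and $\bar Av=v-\mathbf 1$.

The model has recurrent states $(0,k)$ and transient states $(i,k)$, where $i\ge1$ is a matrix index. The observation function $\bar h$ returns $k$. The transition probabilities are:

- $\rho_{k'}$ from $(0,k)$ to $(0,k')$;
- $\rho_{k'}/v_i$ from $(i,k)$ to $(0,k')$;
- $m_{k'}A_{k'}(i,i')v_{i'}/v_i$ from $(i,k)$ to $(i',k')$.

The rows sum to one, and (2) holds with $\epsilon=1/\max_iv_i$.

*Step 4: the filter.* Divide each likelihood by $p(y)$. Starting from a state $x$, let $L_t(x)$ be the total mass of the unnormalized filter, and let $\alpha_t(x)$ be its transient mass. By (14), $\alpha_t$ is given on transient states by $V^{-1}A(z(y_1))\cdots A(z(y_t))v$, where $V=\operatorname{diag}(v)$. Mass in the recurrent class is carried forward unchanged. Hence

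$$\epsilon\le L_t\le1+\sum_{s=0}^t\alpha_s.$$

On the recurrent class, the posterior is proportional to a law $\chi_t$ that depends only on $y_t$. For $g\in\mathcal G$, it follows that

$$\mathcal T_{t,0}\mu(g)=\chi_t(g)+\mu(\psi_t)/\mu(L_t),\qquad|\psi_t|\le2\alpha_t,$$

where $\psi_t$ does not depend on $\mu$.

If the machine is not immortal, $\alpha_t$ decays geometrically and $L_t$ is bounded above and below, uniformly in the record. The last display then gives (1).

If it is immortal, take the record coding an infinite run. Let $\mu$ be uniform on the transient states, and let $\nu$ be supported on the recurrent states. At times $t=3n$, $\mu(\alpha_t)$ is bounded below and $\mu(L_t)=O(t)$. The posterior probability of the transient states is thus at least a constant times $1/t$ from $\mu$, and zero from $\nu$. This contradicts (1). ∎

### C. The constant in the error bound

**Proposition 5.** *Consider the models of Proposition 3 in the mean-square reading, or those of Proposition 4 in the pathwise reading. No computable function, defined on all models of the class, returns an error constant for every stable one.*

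*Proof.* Suppose $\Gamma$ is such a function, rounded up to an integer at least two. By Proposition 1, a model is stable exactly when (1) holds with $C=\Gamma$ and $\lambda=1/\Gamma$.

For the models constructed above, a violation of this inequality has a finite witness that can be checked exactly. By continuity, the priors, the test function, $\pi_0$ and the numbers $z(y_k)$ can be taken rational.

Stability also has a finite witness. In the first construction it is a halting computation. In the second it is a common bound on the lengths of all runs, which exists by (12) and can be checked on finitely many tape segments. Searching for both kinds of witness would decide halting or immortality. ∎

## V. Examples

*Minorization.* Condition (2) gives $r\le1-\epsilon$. Equality holds for the chain on $\{0,1\}$ with $a(0|0)=1$ and $a(0|1)=\epsilon$. For this chain, Step 4 of the proof of Proposition 2 works with $x=1$ and $E=F=\{1\}$ for every $t$. The single sensor $Y_t=\Delta X_t+W_t$ therefore gives a mean-square stable filter exactly when

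$$(1-\epsilon)e^{\Delta^2}<1.$$

Pathwise stability implies mean-square stability, so (2) is insufficient in both readings, for every $\epsilon<1$.

*A noncompact state space.* Let $X_t=b(X_{t-1})+V_t$ on $\mathbb R^n$, with $b$ bounded and Lipschitz and $V_t$ standard Gaussian. The Cauchy–Schwarz inequality gives $a(E|x)\le c\,a(E|x')^{1/2}$ for a constant $c$, so $r=0$. The filter is mean-square stable for every bounded $\bar h$ and every $\sigma>0$.

*The test problem of [1].* There $X_t=0.9X_{t-1}+2\sigma V_t$, and each coordinate is observed through $x$, $x^2$ or $x^3$ in Gaussian noise. Verifying stability for this model is listed in [1] as future work. An elementary argument shows that (1) fails.

Start from a point mass and fix a record of length $t$. The first coordinate is then conditionally a Markov chain. Each of its transitions from $x$ is the tilt by $e^{cxx'}$, with $c>0$, of a fixed measure of full support. So its posterior at time $t$ escapes to $+\infty$ as its starting value does.

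Compare this posterior with the one started from zero, using a test function that falls from $1$ to $-1$ sufficiently far out. The left side of (1) comes arbitrarily close to 2 for every $t$. By dominated convergence, the same holds in mean square.

## VI. Discussion

This paper located the exact range of sensors over which uniform geometric stability is guaranteed, for kernels that are Lipschitz in total variation. It also showed that the property cannot be decided for individual finite-state models.

The results have three limits. The unstable models of Section IV lie on the boundary of stability and still forget their priors in weaker senses. Propositions 1 and 5 concern arbitrary one-step errors, so an analysis that uses the particular structure of the OTPF errors may do better. The necessity in Proposition 2(b) concerns constants common to the whole class of sensors.

Two finite-state cases are not settled here: deciding pathwise stability with a finite observation alphabet, and deciding mean-square stability with Gaussian observation noise.
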